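\documentclass[preprint]{elsarticle}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newdefinition{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\el}{\mathsf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\symn}[1]{\operatorname{sym}(#1)}
\newcommand{\skewn}[1]{\operatorname{skew}(#1)}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}

\begin{document}
\begin{frontmatter}
\title{Approximate interlacing and spectral universality of Jordan-Kronecker products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For symmetric $n$-by-$n$ matrices $A,B$, the spectrum of $A\otimes B+B\otimes A$ has an \emph{even} part (symmetric eigenvectors) and an \emph{odd} part (skew-symmetric eigenvectors). Tun\c{c}el and Wolkowicz conjectured interlacing relations between the two, and Kalantarova and Tun\c{c}el found counterexamples. We determine what survives. For every pair, interlacing holds within a relative tolerance $\eta$ once the indices are shifted by $O(n^{2-c\eta})$, and all but $O(n^{2-c\sqrt\eta})$ odd eigenvalues lie within that tolerance of the range of the even spectrum. Both exponents are optimal up to the value of the constant $c$, even for positive definite pairs. With zero tolerance the failure is nearly total: the largest $cn^2/\log n$ eigenvalues can all be odd. The same is true of the singular values of the Lyapunov operator of a stable matrix. The lower bounds rest on Kazhdan's property (T) and on a universality theorem, by which Jordan-Kronecker products of positive definite matrices reproduce, up to bounded factors, the even and odd spectra of any perfect shuffle symmetric sum of a fixed number of Kronecker products.
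\end{abstract}
\end{frontmatter}

\section{Introduction}
A symmetric matrix that commutes with a symmetric involution has two spectra, one on each eigenspace of the involution, and for several classes of structured matrices these spectra interlace. This paper is about the \emph{Jordan-Kronecker product}
\[
C:=A\otimes B+B\otimes A
\]
of real symmetric matrices. It represents the map $X\mapsto AXB+BXA$, and the involution is $X\mapsto X^\top$. This map is a generalized Lyapunov operator, and it governs the existence of search directions in semidefinite programming \cite{TW}. We ask how far apart its two spectra can be.

We use the following notation. The spaces of real symmetric and skew-symmetric $n$-by-$n$ matrices are $\bS^n$ and $\bK^n$, with dimensions $\symn{n}:=n(n+1)/2$ and $\skewn{n}:=n(n-1)/2$. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\cdot}_F$ for the Frobenius norm. Logarithms are natural. The \emph{commutation matrix} $T=T_n$ is defined by $T(x\otimes y)=y\otimes x$ for $x,y\in\R^n$. A vector $f\in\R^n\otimes\R^n$ is \emph{symmetric} if $Tf=f$ and \emph{skew-symmetric} if $Tf=-f$.

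\begin{definition}[Even and odd eigenvalues]
A matrix $H\in\bS^{n^2}$ is \emph{perfect shuffle symmetric} (PS-symmetric, see \cite{VV}) if $THT=H$. The eigenvalues of its restrictions to the symmetric and to the skew-symmetric vectors are its \emph{even} and \emph{odd} eigenvalues. They are denoted, respectively, by
\[
\lambda_1(H)\geq\cdots\geq\lambda_{\symn{n}}(H)\quad\text{and}\quad \beta_1(H)\geq\cdots\geq\beta_{\skewn{n}}(H).
\]
\end{definition}

The matrix $C$ is PS-symmetric when $A,B\in\bS^n$, and also when $A,B\in\bK^n$.

\begin{definition}[Kronecker rank, $k$-term matrix]
The \emph{Kronecker rank} of $H\in\R^{n^2\times n^2}$ is the least $k$ for which $H=\sum_{i=1}^kX_i\otimes Y_i$ with $X_i,Y_i\in\R^{n\times n}$. We call $H$ a \emph{$k$-term matrix} if it has such a representation with $k$ summands in which $\norm{X_i}\leq1$ and $\norm{Y_i}\leq 1$ for all $i$.
\end{definition}

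To enlarge both tensor factors at once, we put
\[
(X\otimes Y)\boxtimes(X'\otimes Y'):=(X\otimes X')\otimes(Y\otimes Y')
\]
for $X,Y\in\R^{m\times m}$ and $X',Y'\in\R^{p\times p}$, and extend bilinearly. This is the ordinary Kronecker product once $\R^{mp}\otimes\R^{mp}$ is identified with $(\R^m\otimes\R^m)\otimes(\R^p\otimes\R^p)$. In particular, $T_{mp}=T_m\boxtimes T_p$. If $H$ is $k$-term and $H'$ is $k'$-term, then $H+H'$ is $(k+k')$-term, and $HH'$ and $H\boxtimes H'$ are $kk'$-term.

The paper is organized as follows. Section 2 reviews earlier work and states the main results, which are collected in Table~\ref{table}. Section 2.1 proves the affirmative results. Section 2.2 proves the universality theorem and uses it to construct the extremal pairs. Section 3 describes what remains open, and the appendix treats Lyapunov operators.

\section{Main Results}
Tun\c{c}el and Wolkowicz \cite[Conjectures 2.10--2.12]{TW} conjectured that both extreme eigenvalues of $C$ are even (\emph{weak interlacing}), and that the odd eigenvalues interlace the even ones in a strong sense. Kalantarova and Tun\c{c}el \cite{KT} proved the \emph{interlacing property} $\lambda_i\geq\beta_i\geq\lambda_{i+n}$ when $n\leq3$ and when one factor has rank at most two. For every $n\geq4$ they gave a pair with an odd extreme eigenvalue. They also conjectured that the smallest eigenvalue is even whenever $A$ and $B$ are positive definite.

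There is a parallel history for the Lyapunov operator $X\mapsto ZX+XZ^\top$. Byers and Nash \cite{BN} showed that its smallest singular value is attained on $\bS^n$ when $Z$ is stable, and asserted that the largest one always is. Chen and Tian \cite{CT} found an error in that argument and proved the assertion for $n\leq5$. Kressner and Vandereycken \cite{KV} recently disproved it for every $n\geq7$.

The counterexamples in \cite{KT,KV} are matrices of fixed order with an extreme eigenvalue or singular value on the wrong side, extended to larger orders by padding and perturbation. They leave open whether the conjectures miss by a few eigenvalues or by most of them, and whether any general relation between the two spectra holds. We measure this with two quantities.

\begin{definition}
Let $H\in\bS^{n^2}$ be PS-symmetric and let $\eta\geq0$. Put $\lambda_j:=+\infty$ for $j<1$ and $\lambda_j:=-\infty$ for $j>\symn{n}$.
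\begin{itemize}
\item \textbf{Interlacing defect}: $d_\eta(H)$ is the least integer $d\geq0$ such that
\begin{equation}\label{eq:shift}
\lambda_{i-d}+\eta\norm{H}\;\geq\;\beta_i\;\geq\;\lambda_{i+n+d}-\eta\norm{H},\qquad \forall i\in\{1,\ldots,\skewn{n}\}.
\end{equation}
\item \textbf{Weak interlacing defect}: $w_\eta(H)$ is the number of indices $i$ with $\beta_i>\lambda_1+\eta\norm{H}$ or $\beta_i<\lambda_{\symn{n}}-\eta\norm{H}$.
\end{itemize}
\end{definition}

The interlacing property says that $d_0(C)=0$, and weak interlacing says that $w_0(C)=0$. Both defects are trivially at most $\skewn{n}$.

\begin{thm}\label{thm:main}
There are absolute constants $c,K,\eta_0,n_0>0$ such that the following hold for all $n\geq n_0$ and $\eta\in[0,\eta_0]$, where $C:=A\otimes B+B\otimes A$.
\begin{enumerate}[(i)]
\item For all $A,B\in\bS^n$ (or $\bK^n$),
\[
d_\eta(C)\leq Kn^{2-c\eta}\quad\text{and}\quad w_\eta(C)\leq Kn^{2-c\sqrt\eta}.
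\]
\item Each of the bounds
\[
d_\eta(C)\geq \frac{c\,n^{2-K\eta}}{\log^2n}\quad\text{and}\quad w_\eta(C)\geq \frac{c\,n^{2-K\sqrt\eta}}{\log^2n}
\]
holds for some positive definite $A,B\in\bS^n$. In the first case, each of the two inequalities in \eqref{eq:shift} by itself requires a shift this large.
\item For some positive definite $A,B\in\bS^n$, at least $cn^2/\log n$ odd eigenvalues of $C$ are strictly larger than all its even eigenvalues.
\end{enumerate}
\end{thm}

Thus, for each fixed small $\eta>0$ and large $n$, the worst defects are $n^{2-\Theta(\eta)}$ and $n^{2-\Theta(\sqrt\eta)}$. The method also applies to Lyapunov operators, where it replaces the one singular value of \cite{KV} by a nearly quadratic number.

\begin{thm}\label{thm:lyap}
There is an absolute constant $c>0$ such that for every large $n$ there is $Z\in\R^{n\times n}$ with $Z+Z^\top\prec0$ and the following property. The restriction of $X\mapsto ZX+XZ^\top$ to $\bK^n$ has at least $cn^2/\log n$ singular values strictly larger than every singular value of its restriction to $\bS^n$.
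\end{thm}

\begin{table}[ht]
\centering\small
\begin{tabular}{l||l|l}
\hline
 & \textbf{Every pair} & \textbf{Some positive definite pair}\\
\hline\hline
$d_\eta$ & $O(n^{2-c\eta})$ & $\Omega(n^{2-K\eta}/\log^2n)$\\ \hline
$w_\eta$ & $O(n^{2-c\sqrt\eta})$ & $\Omega(n^{2-K\sqrt\eta}/\log^2n)$\\ \hline
$d_0$, $w_0$ & $O(n^2)$ (trivial) & $\Omega(n^2/\log n)$\\ \hline
\end{tabular}
\caption{Interlacing defects of Jordan-Kronecker products}
\label{table}
\end{table}

Several tools come from other areas. Bounding the Kronecker rank of a Chebyshev polynomial of a matrix is a standard step in proofs of area laws \cite{AKLV}. Our approximation of a step function follows \cite{DGJSV}. That transposition is a power of a cyclic shift of bits is classical in parallel computing \cite{Stone}. Aharonov et al.\ \cite{AHLNSV} used expanders to single out one highly entangled vector, with a constant gap, by a matrix of bounded Kronecker rank. Lemma~\ref{lem:kazhdan} is in the same spirit, but it must isolate a subspace of nearly quadratic dimension. It also uses a Feynman--Kitaev clock \cite{KSV}.

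\subsection{Where interlacing holds}
The starting point is that polynomials of low degree can hardly distinguish the two spectra.

\begin{lemma}\label{lem:trace}
Let $H\in\bS^{n^2}$ be PS-symmetric with Kronecker rank at most $k$, where $k\geq2$. For every real polynomial $p$ of degree at most $D$,
\[
\Big|\sum_ip(\lambda_i)-\sum_ip(\beta_i)\Big|\leq\sqrt2\,k^{D/2}\,n\,\norm{p(H)}.
\]
\end{lemma}
\begin{proof}
The left side equals $|\trace(Tp(H))|$. The Kronecker rank $R$ of $p(H)$ is at most $1+k+\cdots+k^D\leq2k^D$. By the singular value decomposition, $p(H)=\sum_{j=1}^R\sigma_jX_j\otimes Y_j$, where $\sigma_j>0$ and both $\{X_j\}$ and $\{Y_j\}$ are orthonormal in the trace inner product. Since $|\trace(T(X_j\otimes Y_j))|=|\trace(X_jY_j)|\leq1$,
\[
|\trace(Tp(H))|\leq\sum_j\sigma_j\leq\sqrt R\,\norm{p(H)}_F\leq\sqrt R\,n\,\norm{p(H)}.\qedhere
\]
\end{proof}

We use Jackson's theorem \cite{Rivlin}: for an absolute constant $a\geq1$, every function on $[-1,1]$ with Lipschitz constant $\Lambda$ is uniformly within $a\Lambda/(D+1)$ of a polynomial of degree at most $D$. The case $k=2$ of the next result is Theorem~\ref{thm:main}(i).

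\begin{thm}\label{thm:upper}
Let $H$ be as in Lemma~\ref{lem:trace} and let $\eta\in[0,1/2]$. Then
\[
d_\eta(H)\leq3\,n^{2-\eta/(64a\log k)}\quad\text{and}\quad w_\eta(H)\leq96\,n^{2-\sqrt\eta/\log(36k)}.
\]
\end{thm}
\begin{proof}
We may assume that $\norm{H}=1$ and $\eta>0$. Fix $x\in\R$. Apply Jackson's theorem to the function that equals $1/8$ up to $x$, equals $7/8$ from $x+\eta$ on, and is linear in between. This gives a polynomial $q$ of degree at most $8a/\eta$ such that, for $y\in[-1,1]$,
\[
0\leq q(y)\leq1,\qquad q(y)\leq\tfrac14\ \text{ if } y\leq x,\qquad q(y)\geq\tfrac34\ \text{ if }y\geq x+\eta.
\]
Put
\[
j:=\Big\lfloor\frac{\eta\log n}{8a\log k}\Big\rfloor,\qquad p:=\sum_{j/2<i\leq j}\binom ji q^i(1-q)^{j-i}.
\]
Then $\deg p\leq\log n/\log k$ and $0\leq p\leq1$ on $[-1,1]$. On that interval, Hoeffding's inequality gives $p(y)\leq e^{-j/8}$ for $y\leq x$ and $p(y)\geq1-e^{-j/8}$ for $y\geq x+\eta$. By Lemma~\ref{lem:trace},
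\begin{align}
\#\{i:\beta_i\geq x+\eta\}-\#\{i:\lambda_i>x\}&\leq\sqrt2\,n^{3/2}+e^{-j/8}n^2\notag\\
&\leq3\,n^{2-\eta/(64a\log k)}.\label{eq:count}
\end{align}
Suppose that the left inequality of \eqref{eq:shift} fails for some $i$ and $d$. With $x:=\lambda_{i-d}$, the left side of \eqref{eq:count} is at least $i-(i-d-1)=d+1$. The right inequalities of \eqref{eq:shift} are the left inequalities for $-H$. The bound on $d_\eta(H)$ follows.

For the second bound, put $D:=\lfloor\log n/\log(36k)\rfloor$ and $p(y):=\mathcal T_D(1+y-\lambda_1)^2$, where $\mathcal T_D$ is the Chebyshev polynomial. Then $p\geq 0$ everywhere, $p\leq1$ on $[-1,\lambda_1]$, and $p\leq\mathcal T_D(3)^2\leq36^D$ on $[-1,1]$. By Lemma~\ref{lem:trace},
\[
\sum_ip(\beta_i)\leq\symn{n}+\sqrt2\,(36k)^Dn\leq3n^2.
\]
Each $\beta_i>\lambda_1+\eta$ contributes at least
\[
\mathcal T_D(1+\eta)^2\geq\tfrac14\big(1+\sqrt{2\eta}\big)^{2D}\geq\tfrac1{16}\,n^{\sqrt\eta/\log(36k)}
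\]
to this sum. Here we used $(1+u)^2\leq4$ and $2\log(1+u)\geq u$ for $u\in[0,1]$. So there are at most $48\,n^{2-\sqrt\eta/\log(36k)}$ such indices. The same argument applies to $-H$.
\end{proof}

In particular, the two spectra have asymptotically the same distribution, uniformly over all pairs.

\begin{corollary}
For $H$ as in Lemma~\ref{lem:trace}, $n\geq2$ and $t:=\skewn{n}$,
\[
\frac1t\sum_{i=1}^{t}|\lambda_i-\beta_i|=O\Big(\frac{\log k}{\log n}\Big)\norm{H},
\]
with an absolute implied constant.
\end{corollary}
\begin{proof}
Let $\norm H=1$ and $g(y):=\#\{i\leq t:\lambda_i>y\}-\#\{i:\beta_i>y\}$. Put $f(y):=\int_0^y\operatorname{sign}g$. Since both lists are sorted,
\[
\sum_{i\leq t}|\lambda_i-\beta_i|=\int|g|=\sum_{i\leq t}\big(f(\lambda_i)-f(\beta_i)\big).
\]
Including the last $n$ even eigenvalues changes the right side by at most $n$. Replacing $f$ by its Jackson approximant of degree $\lfloor\log n/\log k\rfloor$ changes it by at most $an^2\log k/\log n$. What remains is $O(n^{3/2})$ by Lemma~\ref{lem:trace}.
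\end{proof}

For positive definite pairs, one inequality holds exactly. It is Conjecture~1 of \cite{KT}. The proof uses positivity of the inverse operator, the classical mechanism behind results such as that of Byers and Nash on stable matrices.

\begin{proposition}\label{prop:bottom}
If $A,B\in\bS^n$ are positive definite, then $\lambda_{\symn{n}}(C)\leq\beta_{\skewn{n}}(C)$.
\end{proposition}
\begin{proof}
Write $A=ZZ^\top$ and $B=Z\Diag(b)Z^\top$ with all $b_i>0$. The inverse of the positive definite operator $X\mapsto AXB+BXA$ is
\[
\Phi(Y)=Z^{-\top}\Big(\Big[\frac1{b_i+b_j}\Big]\circ(Z^{-1}YZ^{-\top})\Big)Z^{-1},
\]
where $\circ$ is the entrywise product. The Cauchy matrix here is positive semidefinite, so $\Phi$ preserves the cone of Hermitian positive semidefinite matrices by the Schur product theorem. Given $W\in\bK^n$, split the Hermitian matrix $\mathrm iW$ into its positive and negative parts, $\mathrm iW=W_+-W_-$. Then $U:=W_++W_-=(W^\top W)^{1/2}$ lies in $\bS^n$ and $\norm U_F=\norm W_F$. Moreover,
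\[
\langle U,\Phi(U)\rangle-\langle W,\Phi(W)\rangle=4\trace\big(W_+\Phi(W_-)\big)\geq0.
\]
Hence the largest eigenvalue of $\Phi$ is attained on $\bS^n$.
\end{proof}

\subsection{Where interlacing fails}
We first show that two Kronecker products can do the work of any fixed number of them. We will use the matrices
\[
S_1:=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad S_2:=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\]
and the following orthogonal basis of common eigenvectors, listed with their eigenvalues:
\begin{equation}\label{eq:bell}
\begin{array}{l|cccc}
 &S_1\otimes S_1&S_2\otimes S_2&J\otimes J&T_2\\ \hline
\psi_0:=e_1\otimes e_2-e_2\otimes e_1&-1&-1&+1&-1\\
\psi_1:=e_1\otimes e_1+e_2\otimes e_2&+1&+1&+1&+1\\
\psi_2:=e_1\otimes e_1-e_2\otimes e_2&-1&+1&-1&+1\\
\psi_3:=e_1\otimes e_2+e_2\otimes e_1&+1&-1&-1&+1
\end{array}
\end{equation}
The \emph{$\psi_j$-block} of $\R^{2m}\otimes\R^{2m}$ is the subspace $(\R^m\otimes\R^m)\otimes\psi_j$.

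\begin{thm}[Universality]\label{thm:univ}
For every $k\geq1$ there is $K_k\geq1$ with the following property. Let $m\geq2$, let $H\in\bS^{m^2}$ be a PS-symmetric $k$-term matrix, and let $n\geq(8k+14)m$. Then there are $A,B\in\bS^n$ with $\norm{A-I}\leq\frac12$ and $\norm{B-I}\leq\frac12$ such that $C:=A\otimes B+B\otimes A$ satisfies
\begin{align*}
\beta_i(C)&=2+\theta_i\,\lambda_i(H),&&1\leq i\leq\symn{m},\\
\lambda_i(C)&=2+\theta_i'\,\beta_i(H),&&1\leq i\leq\skewn{m},
\end{align*}
for some $\theta_i,\theta_i'\in[1/K_k,K_k]$. All other eigenvalues of $C$ are less than $2$.
\end{thm}

Note that the parities are exchanged, and that $K_k$ does not depend on $m$ or $n$.

\begin{proof}
\emph{Step 1: symmetric factors.} Let $H=\sum_{i=1}^kX_i\otimes Y_i$ be a $k$-term representation. Write $X^+$ and $X^-$ for the symmetric and skew-symmetric parts of $X$. Averaging the equal matrices $H$, $H^\top$, $THT$ and $TH^\top T$ gives $H=H_++H_-$, where
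\[
H_\pm:=\frac12\sum_{i=1}^k\big(X_i^\pm\otimes Y_i^\pm+Y_i^\pm\otimes X_i^\pm\big),\qquad\norm{H_\pm}\leq k.
\]
Define
\[
H':=H_+\boxtimes I+H_-\boxtimes(J\otimes J)-2k\,I\boxtimes(2I+S_1\otimes S_1+S_2\otimes S_2).
\]
By \eqref{eq:bell}, $H'$ preserves the four blocks. On the $\psi_0$-block it acts as $H$, while $T_{2m}$ acts as $-T_m$. On the other blocks its eigenvalues are at most $-2k$. Since $\norm H\leq k$,
\begin{equation}\label{eq:flip}
\beta_i(H')=\lambda_i(H)\ \ (i\leq\symn m),\qquad\lambda_i(H')=\beta_i(H)\ \ (i\leq\skewn m),
\end{equation}
and the other eigenvalues of $H'$ are negative.

We have $\frac12(X\otimes Y+Y\otimes X)=U\otimes U-V\otimes V$ for $U=\frac12(X+Y)$ and $V=\frac12(X-Y)$. Also, the Kronecker product of a skew-symmetric matrix with $J$ is symmetric. Therefore, with $q:=2k+3$,
\begin{equation}\label{eq:FG}
H'=\sum_{i=1}^q(F_i\otimes F_i-G_i\otimes G_i)
\end{equation}
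for some $F_i,G_i\in\bS^{2m}$ of norm at most $2\sqrt k$.

\emph{Step 2: a Cauchy kernel.} Let $N:=2q+1$ and $\Gamma:=[1/(1+ab)]_{a,b=1}^N$. By Cauchy's determinant formula, the leading principal minor of $\Gamma$ of order $j$ is
\[
(-1)^{j(j-1)/2}\prod_{a<b\leq j}(a-b)^2\Big/\prod_{a,b\leq j}(1+ab).
\]
The ratios of consecutive minors alternate in sign, so $\Gamma$ has $q+1$ positive and $q$ negative eigenvalues. The entries of $\Gamma$ are positive, so a positive multiple $w$ of the all-ones vector satisfies $w^\top\Gamma w=1$. Extend $w$ to a $\Gamma$-orthogonal basis $w,u_1,\ldots,u_q,v_1,\ldots,v_q$ with $u_i^\top\Gamma u_i=1$ and $v_i^\top\Gamma v_i=-1$. This basis depends only on $k$. Put
\[
E_a:=w_aI+\sqrt\delta\sum_{i=1}^q\big((u_i)_aF_i+(v_i)_aG_i\big),\qquad a\in\{1,\ldots,N\}.
\]
Choose $\delta>0$, depending only on $k$, so small that every $E_a$ is positive definite and $\delta\norm{H'}<1$. By $\Gamma$-orthogonality and \eqref{eq:FG},
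\begin{equation}\label{eq:kernel}
\sum_{a,b=1}^N\frac{E_a\otimes E_b}{1+ab}=I+\delta H'.
\end{equation}

\emph{Step 3: three Kronecker squares.} This step is a finite form of the Birman--Schwinger principle. Note that $n\geq2mN$. Form $W\in\R^{n\times2m}$ by stacking $E_1^{1/2},\ldots,E_N^{1/2}$ and then $n-2mN$ zero rows. Put
\begin{gather*}
P:=\Diag(I_{2m},2I_{2m},\ldots,NI_{2m},I_{n-2mN}),\qquad Q:=WW^\top,\\
\Delta:=I\otimes I+P\otimes P,\qquad L:=\Delta^{-1/2}(W\otimes W).
\end{gather*}
Then $L^\top L=I+\delta H'$ by \eqref{eq:kernel}, and $T_nL=LT_{2m}$. Hence, in each parity and in non-increasing order, the eigenvalues of $LL^\top-I$ are those of $\delta H'$ followed by copies of $-1$. Moreover,
\begin{equation}\label{eq:three}
\Delta^{1/2}(LL^\top-I)\Delta^{1/2}=Q\otimes Q-I\otimes I-P\otimes P.
\end{equation}

\emph{Step 4: a positive definite pair.} Put $Q_\pm:=Q\pm I$, and for $h>0$ let
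\[
A_0:=Q_++2hP+h^2Q_-,\quad B_0:=Q_+-2hP+h^2Q_-,\quad C_0:=Q_+-h^2Q_-.
\]
Expanding gives
\begin{equation}\label{eq:lorentz}
A_0\otimes B_0+B_0\otimes A_0-2\,C_0\otimes C_0=8h^2(Q\otimes Q-I\otimes I-P\otimes P).
\end{equation}
We have $Q_+\succeq I$, and $\norm P$ and $\norm Q$ are bounded in terms of $k$. So for a small $h$ depending only on $k$, we have $C_0\succeq\frac12I$, and the matrices
\[
A:=C_0^{-1/2}A_0C_0^{-1/2},\qquad B:=C_0^{-1/2}B_0C_0^{-1/2}
\]
are within $\frac12$ of $I$. By \eqref{eq:three} and \eqref{eq:lorentz},
\[
C-2I=R\,(LL^\top-I)\,R^\top,\qquad R:=\sqrt8\,h\,\big(C_0^{-1/2}\otimes C_0^{-1/2}\big)\Delta^{1/2}.
\]
The matrix $R$ commutes with $T$, and $\norm R$ and $\norm{R^{-1}}$ are bounded in terms of $k$. By Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, congruence by $R$ multiplies the $i$th largest eigenvalue of a symmetric matrix by a number in $[\norm{R^{-1}}^{-2},\norm R^2]$. Apply it separately on the symmetric and on the skew-symmetric vectors, and use \eqref{eq:flip}.
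\end{proof}

In contrast with Proposition~\ref{prop:bottom}, no parity pattern is forbidden at the top of the spectrum.

\begin{corollary}
For every finite sequence of parities, there are positive definite $A,B$ such that the largest eigenvalues of $C$ are simple and have these parities, in this order.
\end{corollary}
\begin{proof}
Let the sequence have length $p$. Choose $m$ with $\skewn m\geq p$, and put $k:=m^4$. Every $m^2$-by-$m^2$ matrix of norm at most one is $k$-term, as its expansion in matrix units shows. Apply Theorem~\ref{thm:univ} to a PS-symmetric $H$ whose nonzero eigenvalues are $(2K_k^2)^{-j}$, $j=1,\ldots,p$, with parities opposite to the prescribed ones.
\end{proof}

To violate interlacing on a large scale, we look for a bounded system of linear matrix equations that has many solutions, all of them symmetric.

\begin{definition}[Symmetry test]
A \emph{symmetry test} of order $m\geq2$ with \emph{gap} $\sigma\in(0,1]$ is a list of at most $14$ matrices $M_a\in\R^{m^2\times m^2}$, each $5$-term and commuting with $T$, such that
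\[
\sum_a\norm{M_af}^2\geq\sigma^2\norm f^2\quad\text{for every skew-symmetric vector }f.
\]
Its \emph{nullity} is the dimension of $\bigcap_a\ker M_a$.
\end{definition}

The common null space is $T$-invariant and contains no nonzero skew-symmetric vector. Hence it consists of symmetric vectors.

\begin{proposition}\label{prop:test}
There are absolute constants $c_1>0$ and $K_1\geq2$ such that the following hold whenever $n\geq K_1m$ and there is a symmetry test of order $m$ with gap $\sigma$ and nullity $\kappa\geq1$.
\begin{enumerate}[(i)]
\item For some positive definite $A,B\in\bS^n$, we have $\beta_\kappa(C)>\lambda_1(C)+c_1\sigma^2\norm C$.
\item For some positive definite $A,B\in\bS^n$ and all $\eta\leq c_1\sigma$, the matrix $C$ violates the left inequality of \eqref{eq:shift} for every $d\leq\kappa$, and the right inequality for every $d\leq\kappa-2n$.
\end{enumerate}
\end{proposition}
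\begin{proof}
We apply Theorem~\ref{thm:univ} with $k=351$. Write $K:=K_{351}$, and take $K_1:=8\cdot351+14$ and $c_1:=1/(5K)$. The resulting pairs are positive definite and satisfy $\norm C<5$.

$(i)$ The matrix
\begin{equation}\label{eq:edge}
H:=\frac{\sigma^2}2I-\sum_aM_a^\top M_a
\end{equation}
is PS-symmetric and $351$-term. It has $\lambda_\kappa(H)=\sigma^2/2$ and $\beta_1(H)\leq-\sigma^2/2$. Thus $\beta_\kappa(C)-\lambda_1(C)\geq\sigma^2/K$.

$(ii)$ Let $e_0,\ldots,e_{14}$ be the standard basis of $\R^{15}$, and put
\[
M:=\sum_{a\geq1}\big(e_ae_0^\top\otimes e_ae_0^\top\big)\boxtimes M_a,\qquad H:=M+M^\top.
\]
The matrix $H$ is PS-symmetric and $140$-term, and it acts on $\R^{m'}\otimes\R^{m'}$ with $m':=15m$. To accommodate this order, replace $K_1$ by $15K_1$. Since $M$ commutes with $T$ and $M^2=0$, the nonzero eigenvalues of $H$ in each parity are plus and minus the nonzero singular values of $M$ in that parity. Also,
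\[
M^\top M=\big(e_0e_0^\top\otimes e_0e_0^\top\big)\boxtimes\sum_aM_a^\top M_a.
\]
So $H$ has $\skewn m$ odd eigenvalues that are at least $\sigma$, and as many that are at most $-\sigma$. It has at most $\symn m-\kappa$ nonzero even eigenvalues of each sign.

Let $i:=\symn{m'}-\symn m+\kappa$ and $j:=\skewn{m'}-\skewn m+1$. Then $\lambda_i(H)\geq0$, $\beta_j(H)\leq-\sigma$ and $i-j\geq\kappa$. For $d\leq\kappa$ we obtain
\[
\beta_i(C)\geq2,\qquad\lambda_{i-d}(C)\leq\lambda_j(C)\leq2-\sigma/K.
\]
Next let $i:=\symn m-\kappa+1$ and $j:=\skewn m$. Then $\lambda_i(H)\leq0$ and $\beta_j(H)\geq\sigma$. For $d\leq\kappa-2n$ we have $i+n+d\leq j$, and so
\[
\beta_i(C)\leq2,\qquad\lambda_{i+n+d}(C)\geq2+\sigma/K.
\]
Since $\eta\norm C<\sigma/K$, both claims follow.
\end{proof}

Our first test rests on the fact that, although $T_m$ has Kronecker rank $m^2$, it can have a root of Kronecker rank four.

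\begin{lemma}\label{lem:shift}
For every $\ell\geq1$ there is a symmetry test of order $2^\ell$ with gap $1/\ell$ and nullity at least $4^\ell/(2\ell)$.
\end{lemma}
\begin{proof}
Index the standard basis of $\R^{2^\ell}$ by bit strings $x=(x_0,\ldots,x_{\ell-1})$. Let $S$ shift the concatenation of two strings cyclically by one place:
\[
S(e_x\otimes e_y):=e_{(y_{\ell-1},x_0,\ldots,x_{\ell-2})}\otimes e_{(x_{\ell-1},y_0,\ldots,y_{\ell-2})}.
\]
Then $S^\ell=T$. For $a,b\in\{0,1\}$, let $R_{ab}$ send $e_x$ to $e_{(b,x_0,\ldots,x_{\ell-2})}$ if $x_{\ell-1}=a$, and to zero otherwise. Then $\norm{R_{ab}}=1$ and $S=\sum_{a,b}R_{ab}\otimes R_{ba}$.

The test consists of the single matrix $S-I$. Its nullity is the number of orbits of the shift on strings of length $2\ell$, and each orbit has at most $2\ell$ elements. If $Tf=-f$, then $2\norm f=\norm{S^\ell f-f}\leq\ell\norm{Sf-f}$.
\end{proof}

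This gap tends to zero as the order grows. To keep it fixed, we replace the cyclic group generated by $S$ with an expanding group that still contains $T$ and still has small orbits.

For $p\neq q$ in $\{1,2,3,4\}$, let $\el_{pq}(u)$ be the elementary matrix with ones on the diagonal and $u$ in position $(p,q)$. Let $\mathcal G$ be the group generated by these matrices over the polynomial ring $\F_2[\xi]$. It is generated by the thirteen elements $\el_{pq}(1)$ and $\el_{12}(\xi)$. Indeed, the $\el_{pq}(1)$ generate all permutation matrices over $\F_2$, and $[\el_{pq}(u),\el_{qs}(v)]=\el_{ps}(uv)$ for distinct $p,q,s$. The group $\mathcal G$ has Kazhdan's property (T); see \cite{Kazhdan} and \cite[Theorem 1.1]{EJ}. We use it in the following standard form.

\begin{quote}
There is $\gamma>0$ such that, in every orthogonal or unitary representation of $\mathcal G$, each vector $\varphi$ orthogonal to the invariant vectors is moved by a distance of at least $\gamma\norm\varphi$ by one of these thirteen generators.
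\end{quote}

\begin{lemma}\label{lem:kazhdan}
There is an absolute constant $c_0\in(0,1)$ such that, for all integers $r,b\geq1$, there is a symmetry test of order $r2^{4rb}$ with gap $c_0/r$ and nullity at least $2^{8rb-32b}$.
\end{lemma}
\begin{proof}
\emph{The group action.} Let $\ell:=rb$, $\mu:=2^{4\ell}$ and $\mathcal R:=\F_2[\tau]/(\tau^{2\ell}-1)$. Each $z\in\mathcal R^4$ is uniquely $x+\tau^\ell y$, where the entries of $x$ and $y$ have degree less than $\ell$. Put $e_z:=e_x\otimes e_y\in\R^\mu\otimes\R^\mu$. For $g\in GL_4(\mathcal R)$, define the permutation matrix $\pi(g)$ by $\pi(g)e_z:=e_{gz}$. We note three facts.
\begin{itemize}
\item $T_\mu=\pi(\tau^\ell I)$, so $T_\mu$ commutes with every $\pi(g)$.
\item $\pi(\el_{pq}(1))$ is $1$-term, because $\el_{pq}(1)$ acts on $x$ and $y$ separately.
\item For $g_0:=\Diag(\tau,1,1,1)$, the matrix $V:=\pi(g_0)$ is $4$-term. Indeed, it equals $S\boxtimes I$ with $S$ as in Lemma~\ref{lem:shift}.
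\end{itemize}
Let $G$ be the group generated by $g_0^r$ and the $\el_{pq}(1)$. The entries of its elements lie in the subring generated by $\tau^r$, which has $2^{2b}$ elements. Hence $|G|\leq2^{32b}$, and $G$ has at least $2^{8\ell-32b}$ orbits on $\mathcal R^4$.

The substitution $\xi\mapsto\tau^r$ maps $\mathcal G$ into $G$, because $\el_{12}(\tau^r)=g_0^r\,\el_{12}(1)\,g_0^{-r}$. We claim that the image contains $uI$, where $u:=\tau^\ell=(\tau^r)^b$. Since $u^2=1$ and the characteristic is two,
\[
\begin{bmatrix}1&u\\0&1\end{bmatrix}\begin{bmatrix}1&0\\u&1\end{bmatrix}\begin{bmatrix}1&u\\0&1\end{bmatrix}\begin{bmatrix}0&1\\1&0\end{bmatrix}=\begin{bmatrix}u&0\\0&u\end{bmatrix}.
\]
Using this identity in both diagonal $2$-by-$2$ blocks proves the claim. Consequently, every $\mathcal G$-invariant vector in $\R^\mu\otimes\R^\mu$ is symmetric. Property (T) and the triangle inequality now give
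\begin{equation}\label{eq:T}
\gamma\norm\varphi\leq2\norm{V^r\varphi-\varphi}+\max_{p\neq q}\norm{\pi(\el_{pq}(1))\varphi-\varphi}\qquad\text{if }T_\mu\varphi=-\varphi.
\end{equation}

\emph{The test.} The matrix $V^r$ has too many terms to be used directly, so we apply $V$ one step at a time. Index the standard basis of $\R^r$ by the integers modulo $r$. Let $Ue_i:=e_{i+1}$ and $\Pi:=e_0e_0^\top$. The test consists of the fourteen matrices
\begin{align*}
M'&:=(U\otimes U)\boxtimes V-I,\\
M''&:=\big(\Pi\otimes(I-\Pi)+(I-\Pi)\otimes\Pi\big)\boxtimes I,\\
M_{pq}&:=(\Pi\otimes\Pi)\boxtimes\big(\pi(\el_{pq}(1))-I\big),\qquad p\neq q.
\end{align*}
Each is $5$-term and commutes with $T_{r\mu}=T_r\boxtimes T_\mu$. Write $f\in\R^{r\mu}\otimes\R^{r\mu}$ as an array $(f_{i,j})$ of vectors in $\R^\mu\otimes\R^\mu$, with indices modulo $r$. Then
\[
(Tf)_{i,j}=T_\mu f_{j,i},\qquad(M'f)_{i+1,j+1}=Vf_{i,j}-f_{i+1,j+1}.
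\]

\emph{The nullity.} Suppose that $\varphi$ is fixed by $\pi(G)$. Put $f_{i,i}:=V^i\varphi$ for $0\leq i<r$, and $f_{i,j}:=0$ for $i\neq j$. Then all fourteen matrices annihilate $f$. So the nullity is at least the number of orbits of $G$.

\emph{The gap.} Let $Tf=-f$, and let $\varepsilon^2$ be the sum of $\norm{Mf}^2$ over the fourteen matrices. Put $\varepsilon_j^2:=\sum_i\norm{(M'f)_{i,i+j}}^2$, so that $\sum_j\varepsilon_j^2\leq\varepsilon^2$. Since $V$ is orthogonal, telescoping and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tele}
\norm{f_{i,i+j}-V^if_{0,j}}\leq\sqrt r\,\varepsilon_j,\qquad0\leq i\leq r.
\end{equation}
The matrix $M''$ gives $\sum_{j\neq0}\norm{f_{0,j}}^2\leq\varepsilon^2$. The vector $\varphi:=f_{0,0}$ is skew-symmetric. The matrices $M_{pq}$ give $\norm{\pi(\el_{pq}(1))\varphi-\varphi}\leq\varepsilon$, and \eqref{eq:tele} with $i=r$ and $j=0$ gives $\norm{V^r\varphi-\varphi}\leq\sqrt r\,\varepsilon$. Thus $\norm\varphi\leq3\sqrt r\,\varepsilon/\gamma$ by \eqref{eq:T}. Using \eqref{eq:tele} once more,
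\[
\norm f^2\leq\sum_jr\big(2\norm{f_{0,j}}^2+2r\varepsilon_j^2\big)\leq\big(18\gamma^{-2}+4\big)r^2\varepsilon^2.
\]
So we may take $c_0:=(18\gamma^{-2}+4)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Theorem~\ref{thm:upper}. Below, $c_1$ and $K_1$ are the constants of Proposition~\ref{prop:test}. For (iii), take the largest $\ell$ with $K_12^\ell\leq n$, and apply Proposition~\ref{prop:test}(i) to the test of Lemma~\ref{lem:shift}.

For (ii), let $\ell$ be the largest integer with $K_1\ell\,2^{4\ell}\leq n$. Then $2^{4\ell}=\Omega(n/\log n)$. Given $\nu\in[0,c_0)$, put
\[
b:=\lfloor\ell\nu/c_0\rfloor+1\leq\ell,\qquad r:=\lfloor\ell/b\rfloor\geq1,
\]
so that $\ell-b<rb\leq\ell$. The test of Lemma~\ref{lem:kazhdan} has order at most $n/K_1$ and gap $c_0/r\geq c_0b/\ell\geq\nu$. Its nullity satisfies
\[
\kappa\geq2^{8\ell-40b}\geq2^{-40}\,2^{8\ell}\,n^{-10\nu/c_0}=\Omega\Big(\frac{n^{2-10\nu/c_0}}{\log^2n}\Big),
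\]
with an absolute implied constant. The bound on $w_\eta$ follows from Proposition~\ref{prop:test}(i) with $\nu:=\sqrt{\eta/c_1}$. The bound on $d_\eta$ follows from Proposition~\ref{prop:test}(ii) with $\nu:=\eta/c_1$. If $\eta_0$ is small and $n_0$ is large, then in both cases $\nu<c_0$ and $\kappa-2n\geq\kappa/2$.
\end{proof}

\begin{remark}
The lower bounds on $d_\eta$ and $w_\eta$ also hold for skew-symmetric pairs.
\end{remark}
\begin{proof}
Let $A,B$ be positive definite, so that $C\succ0$. The skew-symmetric pair $A\otimes J$, $-B\otimes J$ has Jordan-Kronecker product $-C\boxtimes(J\otimes J)$. This matrix has norm $\norm C$, and by \eqref{eq:bell} its positive eigenvalues are two copies of the spectrum of $C$, with the same parities. So violations at the top of the spectrum and violations of the left inequality in \eqref{eq:shift} are inherited. For odd orders, append a zero row and column to both matrices; this adds only zero eigenvalues.
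\end{proof}

\section{Conclusion}
The conjectures of \cite{TW} have an approximate form that is true for every pair, and we found the order of its exponents: $n^{2-\Theta(\eta)}$ for interlacing and $n^{2-\Theta(\sqrt\eta)}$ for weak interlacing. The affirmative results use only that the Kronecker rank is bounded. By Theorem~\ref{thm:univ}, neither the special two-term form nor positive definiteness can improve these orders. Positive definiteness does force the smallest eigenvalue to be even.

Two questions remain open. First, we have not determined the best constants in the exponents. Second, at zero tolerance there is a factor of $\log n$ between Theorem~\ref{thm:main}(iii) and the trivial upper bound, and we do not know whether $d_0(C)=o(n^2)$ uniformly over all pairs. Polynomials of logarithmic degree do not resolve very tight clusters of eigenvalues, so this seems to need a different argument.

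\appendix
\section{Lyapunov operators}
\begin{proof}[Proof of Theorem~\ref{thm:lyap}]
Let $q:=2\cdot351+3$ and $N:=2q+2$. Let $m=2^\ell$ be the largest power of two with $4mN\leq n$. The test of Lemma~\ref{lem:shift} has nullity $\kappa=\Omega(n^2/\log n)$. Form $H$ as in \eqref{eq:edge}, and then $H'$ as in Step 1 of the proof of Theorem~\ref{thm:univ}. Thus $H'$ has the form \eqref{eq:FG}, all its even eigenvalues are negative, and at least $\kappa$ of its odd eigenvalues are positive.

Fix $\rho>\norm{H'}$. Let $D_1,\ldots,D_{N-1}\in\bS^{4m}$ be the matrices $F_i\otimes S_2$, $G_i\otimes S_1$ and $\sqrt\rho\,I_{2m}\otimes S_2$. Put
\[
H'':=\sum_iD_i\otimes D_i-\rho I.
\]
By \eqref{eq:bell}, $H''$ preserves the four blocks of $\R^{4m}\otimes\R^{4m}$. It acts as $H'$ on the $\psi_2$-block, with parities unchanged. It acts as $-H'-2\rho I\prec0$ on the $\psi_3$-block.

The Cauchy matrix $\Gamma:=[1/(a+b)]_{a,b=1}^N$ is positive definite. Choose a $\Gamma$-orthonormal basis $w,u_1,\ldots,u_{N-1}$ in which $w$ is a positive multiple of the all-ones vector. For small $\delta>0$, the matrices
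\[
E_a:=\sqrt{1-\delta\rho}\;w_aI+\sqrt\delta\sum_i(u_i)_aD_i
\]
are positive definite, and $\sum_{a,b}E_a\otimes E_b/(a+b)=I+\delta H''$. Define $W\in\R^{n\times4m}$ and $P$ as in Step 3, now with blocks of order $4m$. Put
\[
\Delta:=P\otimes I+I\otimes P,\qquad L:=\Delta^{-1/2}(W\otimes W).
\]
Then $L^\top L=I+\delta H''$ and $T_nL=LT_{4m}$.

Let $Y:=W(I_{2m}\otimes J)W^\top\in\bK^n$ and $\Sigma:=-I\boxtimes(J\otimes J)$. Then
\[
M:=-Y\otimes Y-\Delta=\Delta^{1/2}(L\Sigma L^\top-I)\Delta^{1/2}.
\]
In each parity, the nonzero eigenvalues of $L\Sigma L^\top$ are those of $\Sigma L^\top L=\Sigma(I+\delta H'')$. On the $\psi_0$- and $\psi_1$-blocks, $\Sigma=-I$, so these eigenvalues are nonpositive. On the other two blocks, $\Sigma=I$. The eigenvalues on the $\psi_3$-block are less than one, and those on the $\psi_2$-block are the eigenvalues of $I+\delta H'$. By Sylvester's law of inertia,
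\[
\lambda_1(M)<0<\beta_\kappa(M).
\]

Finally, let
\[
Z:=-\Big(I+\varepsilon Y+\frac{\varepsilon^2}4(Y^2-2P)\Big).
\]
The Lyapunov operator of $Z$ has the matrix $\mathcal L:=Z\otimes I+I\otimes Z$, which commutes with $T$. Since $Y^\top=-Y$, expanding gives
\[
\mathcal L^\top\mathcal L=4I+2\varepsilon^2M+O(\varepsilon^3)\qquad(\varepsilon\to0).
\]
For small $\varepsilon>0$ we therefore have $Z+Z^\top\prec0$ and $\lambda_1(\mathcal L^\top\mathcal L)<4<\beta_\kappa(\mathcal L^\top\mathcal L)$.
\end{proof}

\end{document}
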